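# On the Construction of Safe Controllable Regions for Nonholonomic Systems with Arbitrary Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compact region is in-block controllable (IBC) if its interior states can be joined through the interior with uniformly bounded inputs. For systems $\dot x=f(x)+G(x)u$ on $\mathbb R^n$ with smooth, bracket-generating input fields, we construct regions that are IBC for every locally Lipschitz drift $f$, with an input bound proportional to the size of $f$. We first show that every connected open safe set is exhausted by such regions, each a finite union of polytopes. We then settle the smooth case for systems with $3\le m<n$ pointwise independent input fields. A smooth region can be given this property by an arbitrarily $C^0$-small deformation if and only if each boundary component encloses a set of Euler characteristic zero. The proof shows that smooth static feedback for these systems can approximate, after a $C^0$-small change of coordinates, any vector field obtained from an input field by a compactly supported, nowhere vanishing homotopy. Finally, we apply the results to vehicles subject to slip and wind.

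## 1 Introduction

In this paper, we construct safe regions in which an underactuated nonlinear system remains fully controllable, whatever its drift is. The drift is often the least certain part of a robot model, since it collects wind, currents and wheel slip. A safe region is much more useful if it does not have to be redesigned when these change.

The IBC notion comes from hierarchical control [1], and Helwa and Caines characterized it for affine systems on simplicial polytopes [2]. Helwa and Schoellig [3] studied the construction of IBC regions. They solved the problem for controllable linear systems with $\mathcal O+\mathcal B=\mathbb R^n$, where $\mathcal O$ is the set of possible equilibria and $\mathcal B$ is the input subspace. This requires $m\ge n/2$ inputs.

Their polytopes have two kinds of vertices: equilibria, and vertices at which an input direction points strictly inward. Only the second kind is insensitive to the drift. We ask whether the whole boundary of a region can be of the second kind. This is impossible for underactuated linear systems, but the answer changes when the input directions have nontrivial Lie brackets.

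Earlier work gives obstructions and ways around them. Following Brockett [4], Kvalheim and Koditschek [5] showed that a nonzero Euler characteristic can prevent continuous feedback from making a set strictly invariant. General positive results use time-varying feedback [6,7], discontinuous feedback [8], or additional controller states. The closest is the transverse function method of Morin and Samson [9], which compensates for drift using auxiliary variables on a torus.

In geometry, a problem of Gromov [10] led to existence theorems for maps transverse to bracket-generating distributions [11,12], and embedded curves are treated in [13]. Transverse maps may intersect themselves, whereas the boundary of a smooth safe region must be an embedded hypersurface. To our knowledge, no existence criterion for such hypersurfaces was available for general bracket-generating systems.

We make three contributions. First, we construct polyhedral regions that are IBC for every drift, for any bracket-generating system (Theorem 4.2). Second, for $3\le m<n$ independent input fields, we prove that the Euler characteristic is the only obstruction to smooth regions, up to arbitrarily $C^0$-small deformations (Theorem 4.3). This is our main result. Third, under the same assumptions, we prove a realization theorem for smooth static feedback, from which the main result follows (Theorem 4.4).

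The input bound depends on the region and is not prescribed in advance. We do not settle the smooth case for two inputs.

Section 2 collects background, and Section 3 gives boundary conditions for IBC. Section 4 contains the constructions, Section 5 applies them to robots, and Section 6 concludes. One lemma is proved in the appendix.

*Notation:* $X^\circ$ and $\partial X$ are the interior and boundary of $X$, and $B(x,r)$ is a closed Euclidean ball. Smooth means $C^\infty$. For a vector field $Y$, $e^{tY}$ is its flow and $Y\tau$ is the derivative of a function $\tau$ along it. The pullback by a diffeomorphism is $\Psi^*Y=(D\Psi)^{-1}\,Y\circ\Psi$.

## 2 Background

A family of smooth vector fields, or the distribution it spans, is *bracket generating* if the fields and their iterated Lie brackets span $\mathbb R^n$ at every point.

A *region* is a compact set that is the closure of its nonempty, connected interior. It is *smooth* if it is a smooth manifold with boundary.

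An *$\varepsilon$-deformation* is a diffeomorphism of $\mathbb R^n$ joined to the identity by a compactly supported isotopy that moves every point by less than $\varepsilon$.

We use two classical facts.

**(F1)** (Chow–Rashevskii; see [14, Ch. 3].) Let $g_1,\dots,g_m$ be bracket generating, and let $x,y$ lie in a connected open set $U$. There are a map
$$\Gamma(s)=e^{s_Ng_{i_N}}\circ\cdots\circ e^{s_1g_{i_1}}(x)$$
and a point $\bar s$ such that $\Gamma(\bar s)=y$, the corresponding path lies in $U$, and $D\Gamma(\bar s)$ has rank $n$. The usual proof gives a short product of rank $n$, which can then be continued to $y$.

**(F2)** (Hopf; see [15, §§6–7].) For a smooth region $X$, the degrees of the outward normal on the components of $\partial X$ add up to the Euler characteristic $\chi(X)$. Thus a unit normal of a closed connected hypersurface has degree zero exactly when the compact set it encloses has $\chi=0$. Two nowhere vanishing fields along such a hypersurface are homotopic through nowhere vanishing fields exactly when their degrees agree.

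We also need the standard approximation of brackets by fast oscillations (cf. [16]).

**Lemma 2.1.** *Let $\mathcal F$ be a vector space of smooth, compactly supported vector fields. Let $W$ belong to the Lie algebra generated by $\mathcal F$, and let $T>0$. There is a sequence of smooth time-dependent fields, with values in one finite-dimensional subspace of $\mathcal F$, whose flows converge to $e^{tW}$ in $C^1$, uniformly for $t\in[0,T]$.*

**Proof.** For a bracket $W'$ of length $r$, the corresponding commutator of time-$s$ flows is $\mathrm{id}+s^rW'+O(s^{r+1})$ in $C^1$. Write $W$ as a sum of brackets, take $s=h^{1/r}$ in each, and compose. This gives a product $w_h=\mathrm{id}+hW+o(h)$ in $C^1$, whose partial products tend to the identity in $C^1$.

Convergence of Euler's method, applied also to the variational equation, gives $w_h^k-e^{khW}\to0$ in $C^1$, uniformly for $kh\le T$. Run through the factors of $w_h$ in each time interval of length $h$, using smooth bump functions as speeds. ∎

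## 3 In-Block Controllability

Consider the system
$$\dot x=f(x)+G(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$
The columns $g_1,\dots,g_m$ of $G$ are smooth, and the drift $f$ is locally Lipschitz. We write $\mathcal B(x)=\operatorname{Im}G(x)$.

**Definition 3.1.** A region $X$ is *IBC* for (1) if there is an $M>0$ such that any $x\in X^\circ$ can be steered to any $y\in X^\circ$ in finite time, within $X^\circ$, by a measurable input with $\|u\|\le M$.

For fixed $G$, the region is *universal* if it is IBC for every drift. It is *robust* if, for some drift $f$, it is IBC for all drifts $f+d$ with $d$ a sufficiently small constant vector.

Universal regions are robust. We begin with a necessary condition for the weaker property.

**Lemma 3.1.** *Let $X$ be robust, and let a $C^1$ function $h$ have a local maximum over $X$ at $p$, with $\nabla h(p)\ne0$. Then $G(p)^T\nabla h(p)\ne0$.*

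**Proof.** Suppose that $G(p)^T\nabla h(p)=0$. By robustness, $X$ is IBC for a drift with $\nabla h(p)\cdot f(p)\neq0$. IBC is preserved by time reversal, so we may take this number to be positive.

On a small ball around $p$, we then have $\dot h\ge c>0$ for all $\|u\|\le M$. To reach an interior point outside the ball, a trajectory starting near $p$ must spend at least a fixed time $t_0>0$ in the ball. If it starts at an interior point with $h>h(p)-ct_0$, then $h$ exceeds $h(p)$ before it leaves the ball. This is a contradiction. ∎

The next result is a nonlinear counterpart of the vertex condition in [3].

**Theorem 3.2.** *Let $G$ be bracket generating and let $X$ be a region. Suppose there are $\kappa,s_0>0$ such that, for every $x\in X$, some $u$ with $\|u\|\le1$ satisfies*
$$B\big(x+sG(x)u,\ \kappa s\big)\subset X\qquad(0\le s\le s_0). \tag{2}$$
*Then $X$ is universal. Moreover, there is a constant $c=c(G,X)$ such that any input bound $M>c\max_X\|f\|$ suffices.*

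**Proof.** First suppose that $\|f\|\le\delta$ on $X$, with $\delta$ small. By truncating $f$ outside $X$, we may assume this bound everywhere.

Let $\delta\le\kappa/4$ and apply the constant input from (2). Up to a uniform time $s_1\in(0,s_0]$, the trajectory stays within $\kappa s/2$ of $x+sG(x)u$. It therefore travels through $X^\circ$ to the compact set
$$C=\{x\in X:\operatorname{dist}(x,\partial X)\ge\kappa s_1/2\}.$$
The same argument with drift $-f$, followed by time reversal, shows that every interior point can be reached from $C$.

It remains to join points of $C$. Given $x,y\in C$, take $\Gamma$ from (F1) with $U=X^\circ$. Restrict $s$ to a small closed $n$-dimensional ball, centered at $\bar s$, on which $\Gamma$ is a diffeomorphism onto its image. On the time interval $[k-1,k)$, set $u_{i_k}=s_k$ and set the other inputs to zero.

With the drift present, the endpoint is still continuous in $s$. If $\delta$ is small and the initial point is near $x$, Gronwall's inequality shows that the paths remain in $X^\circ$ and that the endpoint map is uniformly close to $\Gamma$. This estimate uses a Lipschitz constant of $G$, but not of $f$. By Brouwer's theorem, the endpoints cover a fixed neighborhood of $y$.

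Compactness of $C\times C$ now gives one $\delta>0$ and one input bound $M_0$ for all pairs of interior points.

For a general drift, apply this to $f/\lambda$ with $\lambda>\max_X\|f\|/\delta$, and run the trajectories $\lambda$ times faster. This proves the claim with $c=M_0/\delta$. ∎

Call a smooth region *noncharacteristic* if $\mathcal B(x)\not\subset T_x\partial X$ at every boundary point. Such a region satisfies (2). Near the boundary, choose an input that increases the distance to $\partial X$ at a uniform rate, and elsewhere take $u=0$. Together with Lemma 3.1, this shows that for smooth regions and bracket-generating $G$,
$$\text{robust}\iff\text{noncharacteristic}\iff\text{universal}. \tag{3}$$

## 4 Construction of IBC Regions

**Problem 4.1.** Given a connected open safe set $\Omega$ and a compact set $K\subset\Omega$, construct a universal region $X$ with $K\subset X^\circ$ and $X\subset\Omega$.

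Since $K$ is arbitrary, the solutions exhaust the safe set. Two obstructions show what a construction must look like.

**Lemma 4.1.**

*(a) If the $g_i$ and their brackets span spaces of constant dimension less than $n$ near a point, then some neighborhood of that point contains no robust region.*

*(b) If $G$ has constant rank less than $n$, then no convex region is robust.*

**Proof.** (a) The Frobenius theorem gives a local function $h$ with $\nabla h\neq0$ and $G^T\nabla h=0$. Apply Lemma 3.1 at its maximum over the region.

(b) Vector bundles over $\mathbb R^n$ are trivial, so there is a continuous, nowhere vanishing field $\zeta\perp\mathcal B$. Let $\pi$ be the nearest-point projection onto $X$. By Brouwer's theorem, $x\mapsto\pi(x+\zeta(x))$ has a fixed point $p$. Then $h(x)=\zeta(p)\cdot x$ is maximal over $X$ at $p$, and Lemma 3.1 applies. ∎

We must therefore use brackets and give up convexity. Our first construction uses widening tubes along trajectories, an idea familiar from patchy feedback [8]. It places the wide end of every tube inside $K$.

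**Algorithm 1: Construction of universal polyhedra**

**Given:** A bracket-generating $G$ and sets $K\subset\Omega$ as in Problem 4.1. Enlarge $K$ so that it contains a ball $B(p,r_0)$. Let $P=[-1,1]^n$.

**Objective:** Solve Problem 4.1 with a finite union of convex polytopes.

**Steps:**

1. For $y\in K$, choose a smooth input with $\|u\|\le1$ that steers $\dot\gamma=G(\gamma)u$ from $y$ to $p$ within $\Omega$, in a time $T>0$. Let $L$ be a Lipschitz constant of $G$ on a compact neighborhood $N\subset\Omega$ of the path.
2. Set $r(t)=r_ye^{(L\sqrt n+1)t}$. Choose $r_y>0$ so small that all cubes $\gamma(t)+r(t)P$ lie in $N^\circ$ and the last lies in $B(p,r_0/2)^\circ$.
3. Sample $[0,T]$ finely. Let $X_y$ be the union of the convex hulls of consecutive sampled cubes.
4. Keep finitely many $y$ such that the interiors of their first cubes cover $K$. Let $X$ be the union of the corresponding $X_y$.

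**Theorem 4.2.** *If $G$ is bracket generating, then Algorithm 1, with sufficiently fine sampling, solves Problem 4.1.*

**Proof.** The paths exist by (F1), after a smooth change of speed along each segment. For fine sampling, $X_y\subset N$. Hence $K\subset X^\circ$ and $X\subset\Omega$. Consecutive polytopes have overlapping interiors, and every tube ends at a cube centered at $p$. Thus $X$ is a region.

We verify (2). Let $\ell$ and $\rho$ be the piecewise linear interpolants of $\gamma$ and $r$, so that
$$X_y=\bigcup_{0\le t\le T}\big(\ell(t)+\rho(t)P\big).$$
Take $x\in\ell(t)+\rho(t)P$ with $t\le T-s_0$, and use the input $u(t)$. The ball in (2) lies in $\ell(t+s)+\rho(t+s)P$ provided that
$$\Big\|G(x)u(t)-\frac{\ell(t+s)-\ell(t)}s\Big\|+\kappa\le\frac{\rho(t+s)-\rho(t)}s .$$
Let the mesh and $s_0$ tend to zero. Uniformly in $x,t,s$, the left side is at most $L\sqrt n\,r(t)+\kappa+o(1)$, and the right side is $(L\sqrt n+1)r(t)+o(1)$. So the inequality holds with $\kappa=r_y/2$.

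If $t>T-s_0$ and $s_0$ is small, then $x\in B(p,r_0/2)$. Here $u=0$ works, because $B(p,r_0)\subset X$. Take the smallest constants among the finitely many tubes and apply Theorem 3.2. ∎

At a reentrant edge of this polyhedron, different tubes may call for opposite inputs. The construction therefore gives neither a smooth boundary nor a continuous safety feedback. We now determine when these can be obtained.

**Assumption A.** The fields $g_1,\dots,g_m$ are bracket generating and linearly independent at every point of $\mathbb R^n$, and $3\le m<n$.

**Theorem 4.3.** *Under Assumption A, the following are equivalent for a smooth region $X_0$.*

*(i) Every component of $\partial X_0$ encloses a compact set of Euler characteristic zero.*

*(ii) For every $\varepsilon>0$, there is an $\varepsilon$-deformation $\Psi$ such that $\Psi(X_0)$ is universal.*

*(iii) There is a diffeomorphism $\Psi$ of $\mathbb R^n$ such that $\Psi(X_0)$ is robust.*

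*Moreover, Problem 4.1 always has a smooth solution.*

When $\partial X_0$ is connected, (i) reads $\chi(X_0)=0$. We deduce the theorem from the following result on static feedback.

**Theorem 4.4.** *Under Assumption A, let $Z_\sigma$, $0\le\sigma\le1$, be a smooth homotopy of nowhere vanishing vector fields on $\mathbb R^n$. Suppose that $Z_0(x)\in\mathcal B(x)$ everywhere and that $Z_\sigma=Z_0$ outside a fixed compact set. Then, for every $\varepsilon>0$, there are a smooth feedback $u=k(x)$ and an $\varepsilon$-deformation $\Psi$ such that*
$$\sup_x\|\Psi^*(Gk)(x)-Z_1(x)\|<\varepsilon .$$

The idea is to let a function $\tau$ of the state play the role of time. Crossing its level sets uses one input direction. The remaining directions generate all motions inside the level sets, by the next lemma. This is the step that needs three inputs.

**Lemma 4.5.** *Let $\mathcal D$ be a smooth bracket-generating distribution of constant rank at least three on $\mathbb R^n$, and let $Q$ be an open ball. Let $\tau_0$ be smooth, with $d\tau_0|_{\mathcal D}\neq0$ on $\overline Q$. There is a smooth $\tau$, arbitrarily $C^1$-close to $\tau_0$ on $\overline Q$, such that the sections of $\mathcal D\cap\ker d\tau$ and their brackets span $\ker d\tau$ at every point of $\overline Q$.*

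The proof is in the appendix. The lemma allows us to modify a vector field in one ball.

**Lemma 4.6.** *Let $\mathcal D$ and $Q$ be as in Lemma 4.5. Let $Y$ be a smooth section of $\mathcal D$, and let $Z$ be a smooth field such that $Z-Y$ has compact support in $Q$. Suppose that $e\cdot Y>0$ and $e\cdot Z>0$ on $\overline Q$ for a constant vector $e$. Then, for every $\varepsilon>0$, there are a smooth section $Y'$ of $\mathcal D$ and an $\varepsilon$-deformation $\Psi$ with $\sup\|\Psi^*Y'-Z\|<\varepsilon$.*

**Proof.** Apply Lemma 4.5 to $\tau_0(x)=e\cdot x$, keeping $Y\tau$ and $Z\tau$ positive on $\overline Q$. After adding a constant, $\tau(\overline Q)\subset(0,T)$ for some $T$. On $Q$, put
$$\hat Y=\frac{Y}{Y\tau},\qquad \hat Z=\frac{Z}{Z\tau},\qquad W=\hat Z-\hat Y .$$
Then $W$ has compact support and $W\tau=0$.

Let $\mathcal F$ consist of the smooth sections of $\mathcal D\cap\ker d\tau$ with compact support in $Q$. The Lie algebra it generates is closed under multiplication by smooth functions, because
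$$\varphi[V,V']=[\varphi V,V']+(V'\varphi)V\qquad(V\in\mathcal F).$$
By Lemma 4.5 and a partition of unity, this Lie algebra contains $W$.

Take a field $V_t\in\mathcal F$ with flow $F_t$ from Lemma 2.1, and put $\Phi_t=F_t\circ e^{-tW}$. These diffeomorphisms preserve $\tau$ and are supported in one compact subset of $Q$. They can be made arbitrarily $C^1$-close to the identity, uniformly in $t$. They satisfy
$$\partial_t\Phi_t=V_t\circ\Phi_t-D\Phi_t\,W. \tag{4}$$

Define $\Psi(x)=\Phi_{\tau(x)}(x)$ on $Q$, and extend it by the identity. Since $\Psi$ preserves $\tau$, it has the smooth inverse $x\mapsto\Phi_{\tau(x)}^{-1}(x)$. The isotopy $x\mapsto\Phi_{\sigma\tau(x)}(x)$, $0\le\sigma\le1$, shows that it is an $\varepsilon$-deformation once $\Phi_t$ is close enough to the identity.

The field $\hat Y'(x)=\hat Y(x)+V_{\tau(x)}(x)$ is a section of $\mathcal D$. To compute its pullback, put $t=\tau(x)$ and $v=\Phi_t^*\hat Y(x)+W(x)$. Then $d\tau(v)=1$, so (4) gives
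$$D\Psi(x)v=D\Phi_t(x)v+\partial_t\Phi_t(x)=\hat Y'(\Psi(x)).$$
Hence $\Psi^*\hat Y'(x)=\Phi_t^*\hat Y(x)+W(x)$, which converges uniformly to $\hat Z(x)$.

Finally, set $Y'=((Z\tau)\circ\Psi^{-1})\,\hat Y'$ on $Q$. It equals $Y$ outside a compact subset of $Q$, so it extends by $Y$. Its pullback converges uniformly to $Z$. ∎

The field $Y'$ oscillates rapidly, but its pullback is close to $Z$. The pulled-back distribution is again bracket generating, so the lemma can be applied repeatedly.

**Proof of Theorem 4.4.** Let $C$ be the compact set outside which the homotopy is constant. Choose smooth functions $\beta_1,\dots,\beta_A\ge0$, each compactly supported in a small open ball, whose sum is at most one and equals one on $C$. For a large integer $J$, list in order the fields
$$x\mapsto Z_{(i+\beta_1(x)+\dots+\beta_a(x))/J}(x),\qquad 0\le i<J,\quad 0\le a\le A .$$
This gives a chain $Z^0=Z_0,\dots,Z^N=Z_1$ in which each difference $Z^j-Z^{j-1}$ has compact support in one ball $Q_j$.

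If the balls are small and $J$ is large, uniform continuity gives unit vectors $e_j$ and a $c>0$ such that
$$e_j\cdot Z^{j-1}\ge c,\qquad e_j\cdot Z^j\ge c\qquad\text{on }\overline Q_j .$$
The chain does not depend on the distribution. We may assume that $\varepsilon<c$.

Starting from $\mathcal D_0=\mathcal B$ and $Y_0=Z_0$, we construct bracket-generating distributions $\mathcal D_j$ of rank $m$, with sections $Y_j$ satisfying $\sup\|Y_j-Z^j\|<j\varepsilon/N$ for $j\ge1$.

At step $j$, apply Lemma 4.6 to $\mathcal D_{j-1}$, the section $Y_{j-1}$ and the target $Y_{j-1}+Z^j-Z^{j-1}$, with tolerance $\varepsilon/N$. Both fields have positive product with $e_j$ on $\overline Q_j$, since the accumulated error is less than $c$. With the resulting $Y'$ and $\Psi_j$, put
$$\mathcal D_j=\Psi_j^*\mathcal D_{j-1},\qquad Y_j=\Psi_j^*Y'.$$

The composition $\Psi=\Psi_1\circ\cdots\circ\Psi_N$ is an $\varepsilon$-deformation, and $Y_N$ is a section of $\Psi^*\mathcal B$. Since $G$ has full column rank, $Y_N=\Psi^*(Gk)$ for a smooth $k$. ∎

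**Proof of Theorem 4.3.** (i)⇒(ii). By (F2), the inward normal $\nu$ has degree zero on each component of $\partial X_0$. So does $g_1$, because it extends over $\mathbb R^n$ without zeros. Hence, on a tubular neighborhood of $\partial X_0$, there is a smooth, nowhere vanishing homotopy $H_\sigma$ from $g_1$ to an extension of $\nu$.

Let $\beta$ be a cutoff with values in $[0,1]$, compactly supported in this neighborhood and equal to one on $\partial X_0$. Set $Z_\sigma(x)=H_{\sigma\beta(x)}(x)$ in the neighborhood and $Z_\sigma=g_1$ elsewhere.

Theorem 4.4, with a small enough tolerance, gives an $\varepsilon$-deformation $\Psi$ and a feedback $k$ such that $\Psi^*(Gk)$ points strictly into $X_0$. Then $Gk$ points strictly into $\Psi(X_0)$, and (3) applies.

(ii)⇒(iii) is immediate.

(iii)⇒(i). Let $\nu$ be the inward normal of $\Psi(X_0)$. By (3), the field $Y=GG^T\nu$ satisfies $Y\cdot\nu>0$ on the boundary, so it is homotopic to $\nu$. It is orthogonal to the field $\zeta$ in the proof of Lemma 4.1, so it is also homotopic to $\zeta$. The field $\zeta$ has no zeros in $\mathbb R^n$, and thus has degree zero on each boundary component. By (F2), condition (i) holds for $\Psi(X_0)$, and hence for $X_0$.

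For the last claim, choose a smooth region $X_0\subset\Omega$ with $K\subset X_0^\circ$. At any boundary component we can attach, within $\Omega$, a small copy of $S^1\times D^{n-1}$ or $S^2\times D^{n-2}$ by a boundary connected sum. Since $n\ge4$, that component stays connected. The Euler characteristic of the region changes by $-1$ or $+1$, respectively. By (F2), so does the degree of the outward normal on that component.

Finitely many attachments make all these degrees zero. Now apply (ii) with $\varepsilon$ small enough to preserve both inclusions. ∎

**Remark 4.1.** The inputs that join two states depend on the drift, but safety requires only a bound on it. Write a smooth universal region as $X=\{h\le0\}$, with $\nabla h\ne0$ on $\partial X$. Under the smooth static feedback $u=-\lambda G^T\nabla h$,
$$\dot h=\nabla h\cdot f-\lambda\|G^T\nabla h\|^2 .$$
By (3), $G^T\nabla h\ne0$ on $\partial X$. For any $D>0$, one gain $\lambda$ therefore makes $X$ invariant for all drifts bounded by $D$, including unknown and time-varying ones.

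**Example 4.1.** The nonholonomic integrator has $g_1=(1,0,-x_2)$ and $g_2=(0,1,x_1)$. By Lemma 4.1, no convex region is robust. In cylindrical coordinates, $\mathcal B$ is spanned by $\partial_r$ and $\partial_\theta+r^2\partial_{x_3}$. Along these fields, $h=(r-1)^2+x_3^2-\tfrac14$ has derivatives $2(r-1)$ and $2r^2x_3$, which do not vanish together on $\{h=0\}$. By (3), the solid torus $\{h\le0\}$ is universal. Its Euler characteristic is zero. ◁

## 5 Applications to Robotics

Angles are treated as real variables below, and speeds may take either sign.

### 5.1 Ground Robots

Consider a unicycle with position $q\in\mathbb R^2$ and slip $f_q$:
$$\dot q=u_1(\cos\theta,\sin\theta)+f_q(q,\theta),\qquad\dot\theta=u_2 .$$
The input fields and their bracket span $\mathbb R^3$. Algorithm 1 therefore gives a polyhedral IBC region around any compact part of a connected open obstacle-free set. The region does not depend on the slip.

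Adding one controller state, $\dot x_4=u_3$, makes Assumption A hold and gives smooth regions in the extended state space.

A team of $N\ge2$ unicycles has $n=3N$ and $m=2N$, so it satisfies Assumption A without added states. Every component of its open collision-free set is exhausted by smooth universal regions. Each has a centralized static safety feedback, as in Remark 4.1.

### 5.2 Aerial and Underwater Vehicles

A kinematic model of an airship or underwater vehicle in a flow $w$ is
$$\dot q=u_1b(\gamma,\psi)+w(q),\qquad\dot\gamma=u_2,\qquad\dot\psi=u_3,$$
where $b=(\cos\gamma\cos\psi,\cos\gamma\sin\psi,\sin\gamma)$. The vectors $b$, $\partial_\gamma b$, $\partial_\psi b$ and $\partial_\gamma\partial_\psi b$ span $\mathbb R^3$ everywhere. Thus Assumption A holds with $n=5$ and $m=3$.

A barrier that depends only on position loses control authority whenever the vehicle points along a wall. Theorem 4.3 gives smooth regions in the full state space with no such boundary points. They exhaust any connected open safe set, whatever the shapes of the obstacles.

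## 6 Conclusions

We constructed regions that are IBC for every drift. For bracket-generating systems, finite unions of polytopes exhaust every connected open safe set. With $3\le m<n$ independent input fields, smooth regions do so as well, and the Euler characteristic decides exactly which shapes occur up to $C^0$-small deformations.

Our proofs give no estimates of the curvature of these regions or of the constant in the input bound. The smooth problem for two inputs, without an added controller state, remains open.

## Appendix

**Proof of Lemma 4.5.** The first step is in the spirit of the theory of generic nonsingular controls [6,17]. The second uses the infinite-codimension argument associated with Tougeron [18].

Let $g_1,\dots,g_m$ now denote a frame of $\mathcal D$. Where $d\tau|_{\mathcal D}\ne0$, the distribution $\mathcal D\cap\ker d\tau$ is spanned by the fields $(g_i\tau)g_j-(g_j\tau)g_i$.

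Call $\tau$ *good at $p$ at order $N$* if these fields and their brackets of length at most $N$ span a space of dimension $n-1$ at $p$. Failure of this condition is a system of polynomial equations in the $N$-jets of $\tau$ and of the frame. Being good at some order does not depend on the frame.

**Step 1.** *If $d\tau(p)|_{\mathcal D}\neq0$ and $L\ge1$, then some function with the same $L$-jet at $p$ is good at $p$ at some order.*

Choose coordinates centered at $p$ such that $x_1=\tau-\tau(p)$ and $dx_1,\dots,dx_m$ are independent on $\mathcal D$. Choose the local frame with $g_ix_j=\delta_{ij}$ for $i,j\le m$.

Call a field *vertical* if it annihilates $x_1,\dots,x_m$. All brackets of the $g_i$ of length at least two are vertical. By bracket generation, their values at $p$ span the vertical space $\mathcal V$, of dimension $n-m$.

Our data are polynomials $b(t)$ and $u_j(t)$, $j\ne2$, all divisible by $t^L$. Put $u_2=1$ and $c_j(t)=\int_0^tu_j$. Define
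$$w=x_3-c_3(x_2),\qquad \tau'=\tau-c_1(x_2)-w\,b(x_2),\qquad H=\sum_iu_i(x_2)g_i .$$
Then $\tau'$ has the same $L$-jet as $\tau$. The distribution $\mathcal D\cap\ker d\tau'$ has the frame
$$E=H+w\,b'(x_2)g_1,\qquad E_3=g_3+b(x_2)g_1,\qquad E_j=g_j\quad(j\ge4).$$
Direct computation gives $Ew=0$ and, for $j\ge4$ and any vertical $W$,
$$\begin{aligned}
[E,E_3]&=[H,g_3]+b[H,g_1]+wb'[g_1,g_3],\\
[E,E_j]&=[H,g_j]+wb'[g_1,g_j],\\
[E,W]&=[H,W]+wb'[g_1,W].
\end{aligned}\tag{5}$$
All terms in (5) are vertical. Terms containing the factor $w$ vanish at $p$, and keep that factor under further brackets with $E$.

For vertical $W$, define a formal power series with coefficients in $\mathcal V$:
$$T(W)=\sum_{k\ge0}\frac{t^k}{k!}\,(\operatorname{ad}_H^kW)(p).$$
Since $Hx_2=1$ and $Wx_2=0$,
$$T(a(x_2)W)=a(t)T(W),\qquad \frac d{dt}T(W)=\sum_iu_i(t)\,T([g_i,W]) \tag{6}$$
for every polynomial $a$. For $j\ne2$, put
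$$R_j=T([H,g_j])=\sum_iu_iT([g_i,g_j]).$$
Let $\mathcal S\subset\mathcal V$ be the span of all coefficients of $R_3+bR_1,R_4,\dots,R_m$. By (5), the brackets of $E,E_3,\dots,E_m$ span a space containing $\mathcal S$ at $p$. These $m-1$ fields are independent modulo $\mathcal V$, so it suffices to find data with $\mathcal S=\mathcal V$.

Choose data maximizing $\dim\mathcal S$, and suppose that a nonzero linear functional $\xi$ on $\mathcal V$ annihilates $\mathcal S$. Finitely many coefficients span $\mathcal S$. They are unchanged by modifications of the data in sufficiently high degrees, which we call *late modifications*. By maximality, $\mathcal S$ itself is unchanged by them.

Adding a high power of $t$ to $b$ changes none of the $R_j$. It follows that $\xi R_1=0$, and then that
$$\xi R_j=0\quad(j\ne2)\qquad\text{for all late modifications}. \tag{7}$$

*Claim.* Let $W_1,\dots,W_m$ be fixed vertical fields. If $\sum_iu_i\,\xi T(W_i)=0$ for all late modifications, then each $\xi T(W_i)=0$ for all late modifications.

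To prove this, fix a late modification and an index $j\ne2$. Replace $u_j$ by $u_j+t^l$ with $l$ large, and let $\Delta_l(W)$ be the resulting change in $T(W)$. Its constant term is zero, and (6) gives
$$\frac d{dt}\Delta_l(W)=t^lT([g_j,W])+\sum_i(u_i+\delta_{ij}t^l)\,\Delta_l([g_i,W]).$$
Induction on the degree, simultaneously for all vertical $W$, shows that $\Delta_l(W)$ is divisible by $t^{l+1}$. Induction on $k$ then shows that its coefficient of $t^{l+k}$ is $O(1/l)$ for each fixed $k$ and $W$, because integration divides that coefficient by $l+k$.

Subtract the assumed identities before and after the replacement, and divide by $t^l$:
$$\xi T(W_j)+\sum_i(u_i+\delta_{ij}t^l)\,t^{-l}\xi\Delta_l(W_i)=0 .$$
Letting $l\to\infty$ in each coefficient gives $\xi T(W_j)=0$. The case $j=2$ then follows from $u_2=1$. This proves the claim.

By (7), the claim and antisymmetry, $\xi T([g_i,g_j])=0$ for all $i,j$ and all late modifications. Whenever $\xi T(W)=0$ for all late modifications, (6) and the claim give the same property for each $[g_i,W]$.

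Taking constant terms, we find that $\xi$ annihilates every bracket of length at least two at $p$. These span $\mathcal V$, a contradiction. Step 1 is proved.

**Step 2.** *One perturbation works at all points of $\overline Q$.*

Choose $\eta>0$ so that changing each first derivative of $\tau_0$ by at most $\eta$ preserves $d\tau_0|_{\mathcal D}\ne0$ on $\overline Q$. Let $I_N$ be the cube of coefficients $a=(a_\alpha)_{1\le|\alpha|\le N}$ with $|a_\alpha|\le\eta$.

Let $\mathcal E_N(p)\subset I_N$ be the semialgebraic set of $a$ for which
$$\tau_0+\sum_\alpha a_\alpha(x-p)^\alpha$$
is not good at $p$ at order $N$. For $N'>N$, truncation maps $\mathcal E_{N'}(p)$ into $\mathcal E_N(p)$.

By Step 1, every $(p,a)\in\overline Q\times I_N$ has an extension by higher coefficients that is good at some order $N'>N$. The same higher coefficients work for nearby $(p,a)$, so compactness gives a common $N'$. Every fiber of $\mathcal E_{N'}(p)\to\mathcal E_N(p)$ then lies in a proper algebraic subset of the space of higher coefficients. Hence the codimension increases by at least one.

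After $n+1$ repetitions, we obtain an $N$ such that
$$\dim\mathcal E_N(p)\le\dim I_N-n-1\qquad\text{for all }p\in\overline Q. \tag{8}$$

Let $J(p)$ be the $N$-jet of $\tau_0$ and the frame at $p$. The sets $\mathcal E_N(p)$ are the fibers over $J(p)$ of one semialgebraic set. By $C^1$ cell decomposition [19, Ch. 7], that set is a finite union of cells. Each cell is parametrized, fiber by fiber, by a $C^1$ map on $C\times(0,1)^e$, where $C$ is a cell in jet space. By (8), the cells lying over some $J(p)$ have $n+e<\dim I_N$.

Since $J$ is smooth, the polynomials $\sum_\alpha a_\alpha(x-p)^\alpha$ with $p\in\overline Q$ and $a\in\mathcal E_N(p)$ lie in finitely many locally Lipschitz images of subsets of such spaces $\mathbb R^{n+e}$. They therefore form a null set among polynomials of degree at most $N$ modulo constants.

Choose an arbitrarily small polynomial $q$ outside this null set. Its Taylor coefficients at every $p\in\overline Q$ belong to $I_N\setminus\mathcal E_N(p)$. Thus $\tau=\tau_0+q$ is good at every point of $\overline Q$. ∎
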